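\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\def\cF{\mathcal F}
\def\dist{\operatorname{dist}}
\begin{document}

\title{On the number of order statistics needed\\ to discriminate between classes\\ of distribution tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine for which sequences $k=o(n)$ two monotone classes of distribution tails can be told apart by some test based on the $k$ largest of $n$ observations. A bounded $k$ suffices exactly when the classes have a separating function. Every regular growth rate is the exact threshold for some pair of classes, and some pairs defeat every prescribed $k=o(n)$. A data-driven $k=o_P(n)$, however, discriminates whenever the whole sample does. As an application, telling a finite variance from tails $c/(x^2\ln x)$ with unknown $c$ takes $n^{1-o(1)}$ order statistics, even within the Fr\'echet domain of attraction.
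\end{abstract}

\section{Introduction}

Consider independent observations $X_1,\dots,X_n$ whose common distribution function (d.f.) $F$ is continuous and has an infinite right endpoint. Let $\cF$ be the set of all such d.f.'s. Write $\overline F=1-F$, and let $Z_1\ge\dots\ge Z_n$ be the sample in decreasing order. The tail of $G$ is called lighter than the tail of $H$ when $\overline G(x)=o(\overline H(x))$ as $x\to\infty$.

Rodionov \cite{R1} studied how to decide between a class $A_0$ of lighter tails and a class $A_1$ of heavier ones, with no assumption on domains of attraction. His test uses the Hill-type statistic
\[
R_{k,n}=\ln\overline F_0(Z_{k+1})-\frac1k\sum_{i=1}^k\ln\overline F_0(Z_i),
\]
where $F_0$ is a \emph{separating function}, whose tail lies between the two classes. Under his B-condition of separation the test is consistent for every intermediate sequence, that is, whenever $k\to\infty$ and $k/n\to0$. The location- and scale-free procedures of \cite{R2} also rest on a separating function and also work for every intermediate sequence.

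These results might suggest that consistency depends on a separating function and hardly at all on $k$. We therefore ask: \emph{given two classes of tails, for which sequences $k$ does any consistent test based on $Z_1,\dots,Z_k$ exist?}

We answer this for classes that are closed under passing to lighter and to heavier tails, respectively. The question reduces to a deterministic one about $k$ quantiles (Theorem~\ref{T1}). The pairs that have a separating function turn out to be exactly those for which a bounded $k$ suffices (Theorem~\ref{T2}). Above them lies a full scale of harder pairs, which ends with pairs that need a positive fraction of the sample (Theorem~\ref{T3}). Thus the principle that tail hypotheses can be decided from $o(n)$ largest observations is false if $k$ is fixed in advance. It becomes true if $k$ may depend on the data (Theorem~\ref{T4}). For moment hypotheses the threshold is explicit (Theorem~\ref{T5}).

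The existence of consistent tests based on the \emph{whole} sample is a classical subject; see \cite{LS,DP,Erm} and the recent paper \cite{BSGM}. Our lower bounds use the diagonal method familiar from that literature, in which one distribution is made to imitate different ones at different sample sizes. Those criteria do not say which part of the sample is needed. Finiteness of the mean cannot be tested against its full negation \cite{Haw}. Tests of moment conditions under further assumptions were proposed in \cite{Fed,Tra}, and in \cite{SW} with a fixed $k$. The choice of $k$ in testing tail hypotheses is raised as an open problem in \cite[Section~3.4]{R2}. We treat the consistency side of that problem, not finite-sample optimality. We know of no earlier result that identifies the growth of $k$ necessary for all tests between two tail classes.

Section~2 sets up the model and the tests, and Section~3 illustrates them on moment hypotheses. The theorems are stated in Section~4 and proved in Section~5.

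\section{The model and the tests of discrimination}

Throughout, $k=k(n)$ is a sequence of integers with $1\le k\le n$. A \emph{$k$-test} is a sequence of Borel functions $\varphi_n(Z_1,\dots,Z_k)\in[0,1]$, the probabilities of rejecting $F\in A_0$ in favour of $F\in A_1$. These functions may depend on $n$ in any way.

\begin{definition}
A test is \emph{discriminating} if $E_G\varphi_n\to0$ for all $G\in A_0$ and $E_H\varphi_n\to1$ for all $H\in A_1$. It is \emph{informative} if
\[
\sup_{G\in A_0}\limsup_{n\to\infty}E_G\varphi_n<\inf_{H\in A_1}\liminf_{n\to\infty}E_H\varphi_n .
\]
\end{definition}

A consistent test of asymptotic level $\alpha<1$ is informative. We construct discriminating tests, while our lower bounds exclude even informative ones.

\begin{definition}
Write $G\preceq F$ if $\overline G(x)=O(\overline F(x))$ as $x\to\infty$. Disjoint nonempty classes $A_0,A_1\subset\cF$ form a \emph{monotone pair} if $G\preceq F\in A_0$ implies $G\in A_0$, and $H\succeq F\in A_1$ implies $H\in A_1$. A pair is \emph{ordered} if every tail in $A_0$ is lighter than every tail in $A_1$. A \emph{separating function} is a d.f.\ $F_0$ with infinite right endpoint, not necessarily continuous, such that $\overline G=o(\overline F_0)$ for all $G\in A_0$ and $\overline F_0=o(\overline H)$ for all $H\in A_1$.
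\end{definition}

Put $U_F(t)=\inf\{x:\overline F(x)\le1/t\}$ for $t>1$, and
\[
u_n(F)=\bigl(U_F(n/1),U_F(n/2),\dots,U_F(n/k)\bigr).
\]
A set $D\subset\mathbb R^k$ is \emph{increasing} if $v\in D$ and $v'\ge v$ coordinatewise imply $v'\in D$. For monotone pairs and $k=o(n)$ it will be enough to consider the tests
\begin{equation}\label{test}
\text{reject }A_0\text{ if }(Z_1,\dots,Z_k)\in D_n,\qquad D_n\text{ an increasing Borel set.}
\end{equation}

\begin{example}\rm
Any ordered pair generates an ordered monotone pair, by closing $A_0$ downwards and $A_1$ upwards under $\preceq$. A separating function in the sense of \cite{R1} is a separating function of this larger pair in our sense.
\end{example}

\begin{example}\label{E2}\rm
Call a sequence $k_0=o(n)$ \emph{regular} if there is $K$ such that
\[
k_0(m)\le Kk_0(n)\quad\text{and}\quad m/k_0(m)\le Kn/k_0(n)\qquad\text{for all }m\le n.
\]
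Sequences of order $1$, $(\ln n)^a$ with $a>0$, $n^\theta$ with $0<\theta<1$, and $n/\ln\ln n$ are regular. For such $k_0$ the classes
\begin{align*}
A_0&=\Bigl\{G:\ \limsup_{x\to\infty}x\overline G(x)<\infty,\ \ \lim_{n\to\infty}\ \min_{n/k_0(n)\le x\le n}x\overline G(x)=0\Bigr\},\\
A_1&=\{H:\ x\overline H(x)\to\infty\}
\end{align*}
form an ordered monotone pair.
\end{example}

\begin{example}\label{E3}\rm
Another ordered monotone pair is
\[
A_0=\{G:x\overline G(x)\to0\},\qquad
A_1=\Bigl\{H:\liminf_{x\to\infty}x\overline H(x)>0,\ \limsup_{x\to\infty}x\overline H(x)=\infty\Bigr\}.
\]
Here we use the test
\begin{equation}\label{prod}
\text{reject }A_0\text{ if }\ \min_{i\le k}T_i\cdot\max_{i\le k}T_i>1,\qquad T_i=\frac in\max(Z_i,1).
\end{equation}
\end{example}

Finally, a \emph{top-down test} reads $Z_1,Z_2,\dots$ in turn, stops at a stopping time $\hat k$, and decides on the basis of $Z_1,\dots,Z_{\hat k}$ and $n$.

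\section{Case study: finiteness of a moment}

Fix $p>0$. Let the alternative consist of the tails $\overline H(x)\sim cx^{-p}\ell(x)$, where $\ell$ is one of the functions in Table~1 and $c>0$ is unknown. Let the null hypothesis consist of the tails that are regularly varying with index $-p$, have a finite $p$th moment, and are lighter than all tails of the alternative. This pair is ordered, and all its members have extreme value index $1/p$. Theorem~\ref{T5}(ii) and an elementary integration give the following conditions.

\begin{center}
\begin{tabular}{|l|l|}
\multicolumn{2}{l}{\parbox{0.85\textwidth}{\textbf{Table 1.} Necessary and sufficient condition on $k=o(n)$ for the existence of an informative $k$-test.}}\\[2.5ex]\hline
$\ell(x)$ & condition\\ \hline
$1$ & $k\to\infty$\\
$(\ln x)^{-\beta}$, $0<\beta<1$ & $\ln k/(\ln n)^\beta\to\infty$\\
$1/\ln x$ & $\ln k/\ln n\to1$\\
$1/(\ln x\,\ln\ln x)$ & $\ln\ln(n/k)/\ln\ln n\to0$\\ \hline
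\end{tabular}
\end{center}

When the condition holds, the test
\begin{equation}\label{sum}
\text{reject }A_0\text{ if }\ \frac1n\sum_{i=1}^k\max(Z_i,0)^p>1
\end{equation}
is discriminating. When it fails, no test of asymptotic level $\alpha<1$ is consistent. In the second row no power of $\ln n$ is enough, and in the third row no $n^\theta$ with $\theta<1$ is enough. Since a bounded $k$ fails in every row, none of these pairs has a separating function.

\section{Main results}

The first theorem removes the randomness from the problem.

\begin{theorem}\label{T1}
For a monotone pair and $k=o(n)$ the following are equivalent.

{\rm(a)} There is an informative $k$-test.

{\rm(b)} There is a discriminating $k$-test.

{\rm(c)} There are increasing Borel sets $D_n\subset\mathbb R^k$ such that each $G\in A_0$ has $u_n(G)\notin D_n$ for all large $n$, and each $H\in A_1$ has $u_n(H)\in D_n$ for all large $n$.

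For any sets as in {\rm(c)}, the test \eqref{test} is discriminating.
\end{theorem}

In particular, only the order of growth of $k$ matters.

\begin{corollary}\label{C1}
Let $k$ and $k'$ be $o(n)$ with $k'=O(k)$. A monotone pair with an informative $k'$-test has a discriminating $k$-test.
\end{corollary}

Next we identify the pairs that have a separating function.

\begin{theorem}\label{T2}
For a monotone pair the following are equivalent.

{\rm(a)} There is an informative $k$-test for some bounded $k$.

{\rm(b)} There is a separating function.

{\rm(c)} For some constants $z_n$, the test that rejects $A_0$ when $Z_1>z_n$ is discriminating.
\end{theorem}

Every other regular rate also occurs as a threshold, and so does the rate $n$.

\begin{theorem}\label{T3}
Let $k$ be an arbitrary sequence.

{\rm(i)} The pair of Example~\ref{E2} has a discriminating $k$-test if $k_0=O(k)$. Otherwise it has no informative $k$-test.

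{\rm(ii)} For the pair of Example~\ref{E3} the test \eqref{prod} is discriminating if $n=O(k)$. Otherwise there is no informative $k$-test.

Both statements remain true if the classes are restricted to tails that are regularly varying with index $-1$.
\end{theorem}

By part (ii), the whole sample can be strictly more useful than any prescribed intermediate number of order statistics. This advantage disappears once the number is chosen from the data.

\begin{theorem}\label{T4}
Suppose that a monotone pair has an informative test based on the whole sample. Then it has a discriminating top-down test such that $\hat k/n\to0$ in probability under every $F\in A_0\cup A_1$.
\end{theorem}

The stopping rule is built from the given test; we make no claim that it is practical. The last theorem shows that for moment hypotheses a sum of extreme values succeeds whenever any $k$-test does.

\begin{theorem}\label{T5}
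Let $k=o(n)$.

{\rm(i)} Let $\psi\ge0$ be nondecreasing and right-continuous on $\mathbb R$, let $A_0=\{G\in\cF:E_G\psi(X_1)<\infty\}$, and let $(A_0,A_1)$ be a monotone pair. An informative $k$-test exists if and only if
\[
\delta:=\inf_{H\in A_1}\liminf_{n\to\infty}I_n(H)>0,\qquad\text{where }\ I_n(F)=\frac1n\sum_{i=1}^k\psi(U_F(n/i)).
\]
In that case, for every $\delta'\in(0,\delta)$, rejecting $A_0$ when $n^{-1}\sum_{i\le k}\psi(Z_i)>\delta'$ gives a discriminating test.

{\rm(ii)} Let $p>0$ and let $\ell$ be a bounded slowly varying function. Let $A_1$ consist of all $H\in\cF$ with $U_H(t)^p\sim ct\ell(t)$ for some $c>0$. Let $A_0$ consist of all $G\in\cF$ with $E_G\max(X_1,0)^p<\infty$ whose tail is regularly varying with index $-p$ and lighter than every tail in $A_1$. An informative $k$-test exists if and only if
\begin{equation}\label{Ln}
\int_{n/k}^n\frac{\ell(t)}t\,dt\to\infty .
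\end{equation}
In that case the test \eqref{sum} is discriminating.
\end{theorem}

For the functions in Table~1, this $A_1$ is the alternative of Section~3, because $\ln U_H(t)\sim p^{-1}\ln t$.

\section{Auxiliary results and proofs}

\subsection{Auxiliary results}

For $F\in\cF$ the function $U_F$ is left-continuous, strictly increasing and unbounded, and
\begin{equation}\label{inv}
\overline F(U_F(t))=1/t,\qquad U_F(t)\le x\iff\overline F(x)\le1/t.
\end{equation}
Conversely, every left-continuous strictly increasing function on a half-line that tends to $+\infty$ agrees for large $t$ with some $U_F$, $F\in\cF$.

\begin{lemma}\label{L1}
Let $F,G\in\cF$ and $C>0$. Then $\overline G(x)\le C\overline F(x)$ for all large $x$ if and only if $U_G(t)\le U_F(Ct)$ for all large $t$.
\end{lemma}

\noindent\emph{Proof.} Apply \eqref{inv} with $x=U_F(Ct)$ in one direction, and with $t=1/(C\overline F(x))$ in the other. $\square$

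\medskip
Let $F^{[C]}$ denote any member of $\cF$ whose function $U$ equals $U_F(Ct)$ for large $t$. By Lemma~\ref{L1}, each class of a monotone pair contains $F^{[C]}$ together with $F$.

We realize the sample as $Z_i=U_F(Y_i)$, where $1/Y_1\le\dots\le1/Y_n$ are uniform order statistics. The next bound is well known \cite[Chapter~10]{ShW}.

\begin{lemma}\label{L2}
For every $\varepsilon>0$ there is $C\ge1$ such that, for all $n$, the event
\[
\Omega_n=\{n/(Ci)\le Y_i\le Cn/i\ \text{ for all }i\le n\}
\]
has probability at least $1-\varepsilon$.
\end{lemma}

\noindent\emph{Proof.} Jointly in $i$, we have $iY_i/n\overset d=(i/\Gamma_i)(\Gamma_{n+1}/n)$, where $\Gamma_i$ are partial sums of independent standard exponential variables. By the strong law, $\sup_i\Gamma_i/i$ and $\sup_ii/\Gamma_i$ are a.s.\ finite. $\square$

\medskip
A $k$-test essentially sees $U_F$ only on a window. In the next two lemmas the classes need not be monotone.

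\begin{lemma}\label{L3}
Let $\varphi_n$ be an informative $k$-test. There are $\tau\in(0,1)$ and $C\ge2$ with the following property, where $W_n=(n/(Ck),Cn]$. For each $G\in A_0$ and all large $n$, every $F\in\cF$ with $U_F=U_G$ on $W_n$ has $E_F\varphi_n<\tau$. For each $H\in A_1$ and all large $n$, every $F\in\cF$ with $U_F=U_H$ on $W_n$ has $E_F\varphi_n>\tau$.
\end{lemma}

\noindent\emph{Proof.} The union bound gives $P(Y_1>Cn)\le1/C$. Markov's inequality gives $P(1/Y_k\ge Ck/n)\le1/C$. Hence $|E_F\varphi_n-E_{F'}\varphi_n|\le2/C$ whenever $U_F=U_{F'}$ on $W_n$. Let $\alpha_0<\alpha_1$ be the two sides of the inequality defining informativeness. Take $\tau=(\alpha_0+\alpha_1)/2$ and $C>4/(\alpha_1-\alpha_0)$. $\square$

\medskip
Put $J_n=[\ln(n/(Ck)),\ln(Cn)]$. Call a locally Lipschitz function $g$ on a half-line a \emph{profile} if $g'(s)\to0$ as $s\to\infty$, outside a null set. For a profile $g$, let $F_g\in\cF$ be any d.f.\ with $U_{F_g}(t)=te^{g(\ln t)}$ for large $t$. This function is regularly varying with index $1$, so $\overline F_g$ is regularly varying with index $-1$ \cite[Section~1.2]{dHF}. Every large $x$ has the form $e^{s+g(s)}$, and then $x\overline F_g(x)=e^{g(s)}$.

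\begin{lemma}\label{L4}
In the setting of Lemma~\ref{L3}, let $k/n\to0$ along an infinite set $N$.

{\rm(i)} Suppose that $A_1$ contains every $F_g$ with $g\to+\infty$. Then for some integer $c\ge1$ no $G\in A_0$ satisfies $U_G(t)=e^ct$ on $W_n$ for all large $n\in N$.

{\rm(ii)} Suppose that $A_0$ contains every $F_g$ with $g\to-\infty$. Then for some integer $c\ge1$ no $H\in A_1$ satisfies $U_H(t)=e^{-c}t$ on $W_n$ for all large $n\in N$.
\end{lemma}

\noindent\emph{Proof.} Suppose that (i) fails, with $G_c$ corresponding to $c$. Choose $m_1<m_2<\dots$ in $N$ so that $U_{G_c}(t)=e^ct$ on $W_{m_c}$, Lemma~\ref{L3} applies to $G_c$ at $n=m_c$, and $\min J_{m_{c+1}}\ge c+\max J_{m_c}$. Let $g=c$ on $J_{m_c}$ and let $g$ be linear in between. Then $g$ is a profile tending to $+\infty$, so $F_g\in A_1$. But $E_{F_g}\varphi_{m_c}<\tau$ for all large $c$, which contradicts Lemma~\ref{L3}. Part (ii) is symmetric. $\square$

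\subsection{The proof of Theorem \ref{T1}}

Assume (c). On the event $\Omega_n$ of Lemma~\ref{L2}, for large $n$,
\[
u_n(F^{[1/C]})\le(Z_1,\dots,Z_k)\le u_n(F^{[C]}).
\]
If $F\in A_1$, the left vector eventually lies in $D_n$. If $F\in A_0$, the right vector eventually lies outside $D_n$. So the error probability of \eqref{test} is eventually at most $\varepsilon$, and (b) follows. Clearly (b) implies (a).

Assume (a), and take $\tau$, $C$ and $W_n$ from Lemma~\ref{L3}. For $n>Ck$, let $D_n$ be the set of $v\in\mathbb R^k$ such that
\[
E_F\varphi_n>\tau\quad\text{for every $F\in\cF$ with }U_F(n/(Ci))\ge v_i,\ \ i=1,\dots,k.
\]
This set is increasing. If $G\in A_0$, then $F=G^{[C]}\in A_0$ shows that $u_n(G)\notin D_n$ for large $n$.

Let $H\in A_1$, and suppose that $u_n(H)\notin D_n$ for infinitely many $n$. For each such $n$ there is $F_n\in\cF$ with $E_{F_n}\varphi_n\le\tau$ and $U_{F_n}(n/(Ci))\ge U_H(n/i)$ for $i\le k$. Given $t\in W_n$, take the least $i$ with $n/(Ci)\le t$; then $i\le k$. If $i=1$, then $n/i\ge t/C$. If $i>1$, then $t<n/(C(i-1))\le2n/(Ci)$, and again $n/i\ge t/C$. Hence, for these $n$ when large,
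\begin{equation}\label{dom}
U_{F_n}(t)\ge U_H(t/C),\qquad t\in W_n .
\end{equation}
Since $n/k\to\infty$, we can choose such indices $n_1<n_2<\dots$, with $W_{n_j}=(a_j,b_j]$, so that
\[
a_1>2C,\qquad b_j<a_{j+1},\qquad U_{F_{n_j}}(b_j)<U_H(a_{j+1}/(2C)).
\]
Let $U=U_{F_{n_j}}$ on $(a_j,b_j]$. On $(b_j,a_{j+1}]$ let $U$ increase linearly from $U_H(a_{j+1}/(2C))$ to $U_H(a_{j+1}/C)$. By \eqref{dom}, $U$ is left-continuous and strictly increasing, and $U(t)\ge U_H(t/(2C))$. So $U$ agrees for large $t$ with $U_{H'}$ for some $H'\in A_1$. Lemma~\ref{L3}, applied to $H'$, gives $E_{F_{n_j}}\varphi_{n_j}>\tau$ for large $j$, a contradiction.

To obtain Borel sets, replace $D_n$ by its interior, which is also increasing. For $H\in A_1$ and large $n$, the vector $u_n(H)$ lies in this interior, because it strictly exceeds $u_n(H^{[1/2]})\in D_n$ in every coordinate. $\square$

\subsection{The proof of the corollary}

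Let $k'\le Ck$ with an integer $C$. Let $D_n'$ satisfy Theorem~\ref{T1}(c) for $k'$, and write $u'_n$ for the corresponding quantile vectors. Put
\[
D_n=\{v\in\mathbb R^k:(v_{\lceil i/C\rceil})_{i\le k'}\in D_n'\}.
\]
Since $i/C\le\lceil i/C\rceil\le i$, the vector $(U_F(n/\lceil i/C\rceil))_{i\le k'}$ lies between $u'_n(F)$ and $u'_n(F^{[C]})$ for large $n$. So the sets $D_n$ satisfy (c) for $k$. $\square$

\subsection{The proof of Theorem \ref{T2}}

Assume (b), and let $z_n=\inf\{x:\overline F_0(x)\le1/n\}$. Then $z_n\to\infty$ and $\overline F_0(z_n)\le1/n\le\overline F_0(z_n-)$. Hence $n\overline G(z_n)\to0$ for $G\in A_0$. By the continuity of $H$, also $n\overline H(z_n)\to\infty$ for $H\in A_1$. This gives (c), and (c) implies (a).

Assume (a). By Corollary~\ref{C1} and Theorem~\ref{T1} there are sets $D_n\subset\mathbb R$ as in Theorem~\ref{T1}(c) with $k=1$. They are half-lines with finite endpoints $w_n$ for all $n$ beyond some $n_0$. Put $z_n=\max_{n_0\le m\le n}w_m$. Fix $G\in A_0$, $H\in A_1$ and $C>1$. Applying Theorem~\ref{T1}(c) to $G^{[C]}$ and $H^{[1/C]}$ gives $U_G(Cn)\le w_n\le U_H(n/C)$ for large $n$. Since $U_H$ increases to infinity, also
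\[
U_G(Cn)\le z_n\le U_H(n/C)\qquad\text{for large }n.
\]
Let $F_0$ be the d.f.\ of $z_\nu$, where $\nu$ is a random integer with $P(\nu\ge n)=n_0/n$ for $n\ge n_0$. If $x$ is large and $z_n\le x<z_{n+1}$, then
\[
\overline F_0(x)=\frac{n_0}{n+1},\qquad\overline G(x)\le\frac1{Cn},\qquad\overline H(x)\ge\frac C{n+1}.
\]
As $C$ is arbitrary, $F_0$ is a separating function. $\square$

\subsection{The proof of Theorem \ref{T3}}

\emph{(i) Sufficiency.} Take $D_n=\{v\in\mathbb R^{k_0}:v_i>n/i\text{ for all }i\}$. For $H\in A_1$ we have $U_H(t)/t\to\infty$ by \eqref{inv}, so $u_n(H)\in D_n$ eventually.

For $G\in A_0$ and large $n$ there is $x\in[n/k_0,n]$ with $x\overline G(x)\le1/2$. Put $i=\lfloor n/x\rfloor\in[1,k_0]$. Then $\overline G(x)\le1/(2x)\le i/n$, so $U_G(n/i)\le x\le n/i$ and $u_n(G)\notin D_n$. By Theorem~\ref{T1} there is a discriminating $k_0$-test. If $k_0=O(k)$, apply Corollary~\ref{C1} to $\min(k,k_0)$.

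\emph{(i) Necessity.} Suppose that there is an informative $k$-test, and that $r_j=k_0(n_j)/k(n_j)\to\infty$ along a subsequence, with all $r_j>1$. Put
\[
\rho_j=\sqrt{\ln r_j},\qquad B_j=\{s:\dist(s,J_{n_j})\le\tfrac13\ln r_j\}.
\]
Since $r_j\le n_j/k(n_j)$, the left endpoints of the $B_j$ tend to infinity. After thinning the subsequence we may assume that the $B_j$ are disjoint and lie in $[1,\infty)$. For an integer $c\ge1$ define
\[
g_c(s)=\max\Bigl\{-\ln s,\ \sup_j\bigl(c-\dist(s,J_{n_j})/\rho_j\bigr)\Bigr\},\qquad s\ge1.
\]
The $j$th term of the supremum has slope at most $1/\rho_j$ in absolute value. It is at most $c-\rho_j/3$ outside $B_j$, and it is below $-\ln s$ for all large $s$. Therefore $g_c$ is a profile, $g_c\le c$, and $g_c=c$ on every $J_{n_j}$. Moreover, $g_c(s)\to-\infty$ as $s\to\infty$ outside $\bigcup_jB_j$.

We show that $G=F_{g_c}$ belongs to $A_0$. Clearly $x\overline G(x)\le e^c$ for large $x$. Fix $\lambda>0$ and consider the interval
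\[
\Delta_n=[\lambda+\ln(n/k_0(n)),\ \lambda+\ln n].
\]
Suppose that $\Delta_n\subset B_j$. Comparing right endpoints gives $n\le Cr_j^{1/3}n_j$. Regularity of $k_0$ then yields
\[
\frac n{k_0(n)}\le K\max\Bigl(1,\frac n{n_j}\Bigr)\frac{n_j}{k_0(n_j)}\le KCr_j^{-2/3}\frac{n_j}{k(n_j)}.
\]
Comparing left endpoints gives $n/k_0(n)\ge e^{-\lambda}C^{-1}r_j^{-1/3}n_j/k(n_j)$. So $r_j^{1/3}\le KC^2e^\lambda$, which bounds $j$ and hence $n$.

Thus for large $n$ the interval $\Delta_n$ lies in no single $B_j$. Being connected, it contains a point $s\notin\bigcup_jB_j$, and $g_c(s)\le-\lambda$ if $n$ is large. Put $x=e^{s-\lambda}\in[n/k_0(n),n]$. Then $U_G(e^s)\le x$, so $x\overline G(x)\le e^{-\lambda}$. As $\lambda$ is arbitrary, $G\in A_0$. This holds for every $c$, which contradicts Lemma~\ref{L4}(i) with $N=\{n_j\}$.

\emph{(ii) Sufficiency.} Let $k\ge\delta n$ with $\delta>0$, and put $w(t)=\max(U_F(t),1)/t$ for $t>1$. On the event $\Omega_n$ of Lemma~\ref{L2},
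\[
w(Y_i)/C\le T_i\le Cw(Y_i),\qquad Y_1\ge n/C.
\]
If $F\in A_0$, then $w$ is bounded and tends to zero. So on $\Omega_n$ the maximum in \eqref{prod} is bounded and the minimum tends to zero.

If $F\in A_1$, then $\inf w>0$, so the minimum is bounded away from zero on $\Omega_n$. Also $\limsup_{t\to\infty}w(t)=\infty$ by \eqref{inv}. Given $M$, fix $t>1/\delta$ with $w(t)>M$ and put $i=\lfloor n/(Ct)\rfloor$. For large $n$ we have $1\le i\le k$, and $Y_i\ge t$ on $\Omega_n$. Hence $T_i\ge(i/n)Mt\ge M/(2C)$. So the maximum tends to infinity on $\Omega_n$, and the test \eqref{prod} is discriminating.

\emph{(ii) Necessity.} Suppose that there is an informative $k$-test and that $k(n_j)/n_j\to0$. Thin the subsequence so that $\min J_{n_{j+1}}\ge j^2+\max J_{n_j}$. Let $b=0$ on each $J_{n_j}$, and let $b(s)=\dist(s,J_{n_j}\cup J_{n_{j+1}})/j$ between $J_{n_j}$ and $J_{n_{j+1}}$. Then $b$ is a nonnegative unbounded profile. So $F_{b-c}\in A_1$ for every $c$, which contradicts Lemma~\ref{L4}(ii).

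Both necessity proofs use only distributions of the form $F_g$. This gives the last assertion of the theorem. $\square$

\subsection{The proof of Theorem \ref{T4}}

The argument adapts the idea of locking sequences from inductive inference \cite{BB}. We encode distributions by rational sequences and record the verdicts of the given test on their finite initial segments. We then show that the correct verdict can be recognized from high quantiles alone.

\emph{Step 1: encoding.} Let $\mathcal P$ be the countable set of nonempty finite strictly increasing sequences of rationals. For an unbounded strictly increasing rational sequence $r=(r_1,r_2,\dots)$, let $F^r\in\cF$ spread mass $2^{-j}$ uniformly over $[r_j,r_{j+1}]$ for each $j\ge1$. For $F\in\cF$ put $x^F_j=U_F(2^j)$. Since $U_{F^r}(2^j)=r_{j+1}$, Lemma~\ref{L1} gives
\begin{equation}\label{cmp}
\begin{aligned}
r_j\le x^F_{j+1}\text{ for large }j&\ \Longrightarrow\ F^r\preceq F,\\
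r_j\ge x^F_{j-1}\text{ for large }j&\ \Longrightarrow\ F^r\succeq F.
\end{aligned}
\end{equation}

Let $\varphi_n$ be the given test, and let $\tau$ be the midpoint of the two sides of the inequality defining informativeness. For $\sigma\in\mathcal P$ of length $l$, fix an unbounded extension $r$. Put $\chi(\sigma)=1$ if $E_{F^r}\varphi_l>\tau$, and $\chi(\sigma)=0$ otherwise. For two extensions of $\sigma$, the laws of a sample of size $l$ differ by at most $l2^{1-l}$ in total variation. Hence, for $i=0,1$,
\begin{equation}\label{col}
F^r\in A_i\ \Longrightarrow\ \chi(r_1,\dots,r_l)=i\ \text{ for all large }l.
\end{equation}

\emph{Step 2: blocks.} Let $y=(y_J,\dots,y_L)$ be a block of real numbers, $1\le J\le L$, and let $\pi=(\pi_1,\dots,\pi_m)\in\mathcal P$. Consider the extensions $\sigma\in\mathcal P$ of $\pi$ of length $l$ with $m<l\le L$.

We say that $y$ \emph{raises} $\pi$ if some such $\sigma$ has $\chi(\sigma)=1$ and, for each $j\in(m,l]$, either $\sigma_j<\pi_m+1$, or $j\ge J$ and $\sigma_j<y_j$. We say that $y$ \emph{lowers} $\pi$ if some such $\sigma$ has $\chi(\sigma)=0$ and $\sigma_j>y_{\max(j,J)}$ for each $j\in(m,l]$.

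Both conditions define open sets of $y$. Raising is preserved when $y$ increases, and lowering is preserved when $y$ decreases. Write $x^F[J,L]=(x^F_J,\dots,x^F_L)$. We prove four claims for $G\in A_0$ and $H\in A_1$, dropping the superscript of $x$ in the proofs.

\smallskip
(A) \emph{For all $\pi$ and $J$, the block $x^H[J,L]$ raises $\pi$ if $L$ is large.}

Choose $j_0>\max(m,J)$ with $x_{j_0}>\pi_m+1$. Extend $\pi$ to $r$ with $r_{m+1}<\dots<r_{j_0}$ in $(\pi_m,\pi_m+1)$ and $r_j\in(x_{j-1},x_j)$ for $j>j_0$. By \eqref{cmp}, $F^r\in A_1$. By \eqref{col}, a long initial segment of $r$ serves as $\sigma$.

\smallskip
(B) \emph{For all $\pi$ and $J$, the block $x^G[J,L]$ lowers $\pi$ if $L$ is large.}

Choose $j_0>\max(m,J)$ with $x_{j_0}>\pi_m$. Extend $\pi$ to $r$ with $r_{m+1}<\dots<r_{j_0}$ in $(x_{j_0},x_{j_0+1})$ and $r_j\in(x_j,x_{j+1})$ for $j>j_0$. Then $F^r\in A_0$, and we conclude as in (A).

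\smallskip
(C) \emph{Some $\pi$ is lowered by no block $x^H[J,L]$.}

Otherwise we can extend any $\pi$ repeatedly. This gives a sequence $r$ with $r_j>x_j$ for all large $j$ and $\chi(r_1,\dots,r_l)=0$ infinitely often. Then $F^r\in A_1$ by \eqref{cmp}, which contradicts \eqref{col}.

\smallskip
(D) \emph{Some $\pi$ is raised by no block $x^G[J,L]$.}

Suppose not. Call $\pi$ \emph{low} if $\pi_j<x_j$ for $j\le m$ and $\pi_m+1\le x_{m+1}$. Low sequences of length one exist. Being raised by some block, a low $\pi$ has a proper extension $\sigma$, of length $l$, with $\chi(\sigma)=1$ and $\sigma_j<x_j$ for all $j\le l$. Appending sufficiently many rationals from $(x_l,x_{l+1})$ turns $\sigma$ into a low sequence again. Iterating, we obtain an unbounded $r$ with $r_j<x_j$ for all $j$ and $\chi(r_1,\dots,r_l)=1$ infinitely often. Then $F^r\in A_0$, which contradicts \eqref{col}.

\smallskip
\emph{Step 3: the test.} Enumerate $\mathcal P$ as $\pi^1,\pi^2,\dots$. Put $L=\lfloor\log_2n\rfloor$, $i_j=\lfloor n2^{-j}\rfloor$ and $y_j=Z_{i_j}$ for $1\le j\le L$. For $J=L,L-1,\dots,1$ in turn, examine the block $(y_J,\dots,y_L)$:
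\begin{itemize}
\item if it raises all of $\pi^1,\dots,\pi^J$, stop and reject $A_0$;
\item otherwise, if it lowers all of them, stop and accept $A_0$.
\end{itemize}
If neither ever happens, accept $A_0$ at $J=1$. This is a top-down test. If it stops at $\hat J$, then $\hat k=i_{\hat J}\le n2^{-\hat J}$.

We have $2^j\le n/i_j\le2^{j+1}$. So on the event $\Omega_n$ of Lemma~\ref{L2},
\[
x_j^{F^-}\le y_j\le x_j^{F^+}\quad\text{for }j_1\le j\le L,\qquad\text{where }F^-=F^{[1/C]},\ F^+=F^{[2C]},
\]
and $j_1$ does not depend on $n$.

Let $F\in A_1$. Let $\pi^\nu$ be given by (C) for $F^-$, and fix any $J\ge\max(j_1,\nu)$. By (A) for $F^-$, on $\Omega_n$ and for large $n$, the block $(y_J,\dots,y_L)$ raises $\pi^1,\dots,\pi^J$. Hence the test stops at some $\hat J\ge J$ with one of the two conditions met. The block at which it stops does not lower $\pi^\nu$, since otherwise $x^{F^-}[\hat J,L]$ would lower it too. So the test rejects, and $\hat k/n\le2^{-J}$.

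For $F\in A_0$ the same argument with $F^+$, (B) and (D) shows that the test accepts and that $\hat k/n\le2^{-J}$. Since $\varepsilon$ is arbitrary and $J$ can be taken arbitrarily large, the theorem follows. $\square$

\subsection{The proof of Theorem \ref{T5}}

(i) For $G\in A_0$ the function $u\mapsto\psi(U_G(1/u))$ is nonincreasing and integrable on $(0,1)$. Therefore
\[
I_n(G)\le\int_0^{k/n}\psi(U_G(1/u))\,du\to0.
\]
If $0<\delta'<\delta$, the sets $D_n=\{v:n^{-1}\sum_i\psi(v_i)>\delta'\}$ thus satisfy Theorem~\ref{T1}(c).

Conversely, suppose that $\delta=0$ and that some sets $D_n$ satisfy Theorem~\ref{T1}(c). Choose $H_j\in A_1$ and $n_1<n_2<\dots$ so that, with $v^j=u_{n_j}(H_j)$,
\[
I_{n_j}(H_j)<2^{-j},\qquad v^j\in D_{n_j},\qquad v^j_1>j,\qquad k(n_j)/n_j<2^{-j-2}.
\]
By right-continuity there are $\eta_j>0$ with $n_j^{-1}\sum_i\psi(v_i^j+\eta_j)<2^{-j}$. Let $G$ spread mass $2/n_j$ uniformly over $[v^j_i,v^j_i+\eta_j]$ for every $j\ge1$ and $i\le k(n_j)$. These masses sum to less than $1/2$; spread the rest uniformly over $[0,1]$.

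Then $G\in\cF$ and $E_G\psi(X_1)\le\psi(1)+2$, so $G\in A_0$. But $\overline G(v^j_i)\ge2i/n_j$, so $U_G(n_j/i)>v_i^j$ by \eqref{inv}. Hence $u_{n_j}(G)\in D_{n_j}$ for all $j$, a contradiction.

(ii) Applying $x\mapsto\operatorname{sign}(x)|x|^p$ to the data, we may take $p=1$. Put $\psi(x)=\max(x,0)$.

Assume \eqref{Ln}. If $H\succeq H'$ for some $H'\in A_1$, then $U_H(t)\ge c't\ell(t)$ for some $c'>0$ and all large $t$. So for large $n$,
\[
I_n(H)\ge\int_{1/n}^{k/n}U_H(1/u)\,du\ge c'\int_{n/k}^n\frac{\ell(t)}t\,dt\to\infty .
\]
Apply (i), with $\delta=\infty$, to the class of all $G$ with $E_G\psi(X_1)<\infty$ and the upward closure of $A_1$. It shows that \eqref{sum} is discriminating.

Now suppose that \eqref{Ln} fails and that there is an informative $k$-test. By Karamata's representation \cite[Appendix~B]{dHF}, $\ell(e^s)\sim e^{h(s)}$ for a profile $h$, and we may assume that $e^h\le B$ for some constant $B$. The interval $J_n$ is $[\ln(n/k),\ln n]$ extended by $\ln C$ at each end. So there are a constant $M$ and an infinite set $N$ with $\int_{J_n}e^{h(s)}ds\le M$ for $n\in N$.

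For each integer $c\ge1$, the d.f.\ $H_c=F_{h-c}$ belongs to $A_1$. Choose $m_1<m_2<\dots$ in $N$ so that $U_{H_c}(t)=te^{h(\ln t)-c}$ on $W_{m_c}$, Lemma~\ref{L3} applies to $H_c$ at $n=m_c$, and
\[
\min J_{m_1}\ge1,\qquad\min J_{m_c}\ge c^2+\max J_{m_{c-1}}\quad(c\ge2).
\]
Define
\[
d(s)=\min\Bigl\{\sqrt s,\ \min_{c\ge1}\bigl(c+\dist(s,J_{m_c})/c\bigr)\Bigr\},\qquad s\ge1.
\]
The $c$th term is at least $c$, has slope at most $1/c$ in absolute value, and exceeds $\sqrt s$ for all large $s$. Hence $d$ is a profile and $d\to\infty$. By the spacing of the intervals, $d=c$ on $J_{m_c}$.

Let $G=F_{h-d}$. Its tail is regularly varying with index $-1$. For every $H\in A_1$ and $a>0$ we have $U_G(t)/U_H(at)\to0$, so by Lemma~\ref{L1} the tail of $G$ is lighter than that of $H$. Moreover $E_G\psi(X_1)=\int_1^\infty\psi(U_G(t))t^{-2}dt$ is finite, because
\[
\int^\infty e^{h(s)-d(s)}ds\le B\int_0^\infty e^{-\sqrt s}ds+\sum_{c\ge1}e^{-c}(M+2cB)<\infty .
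\]
So $G\in A_0$. But $U_G=U_{H_c}$ on $W_{m_c}$ for all large $c$, whence $E_G\varphi_{m_c}>\tau$. This contradicts Lemma~\ref{L3}. $\square$

\end{document}
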